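# Shape-Aware Universal Mirror-Prox: Acceleration without a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror-prox (MP) solves Lipschitz monotone variational inequalities (VIs) at the rate $1/T$, whereas gradients of convex functions admit the rate $1/T^2$. We determine what lies between these two cases. If the numerical ranges of the Jacobians lie in a sector of half-angle $\theta$, the optimal deterministic rate is exactly of order $T^{-2+2\theta/\pi}$. For an arbitrary convex region containing the numerical ranges of a strongly monotone operator, we give a formula for the oracle complexity that is tight up to a factor subpolynomial in the condition number. One algorithm, with no parameters, attains it for all regions at once. The upper bounds are global and hold for nonlinear, constrained problems, while the lower bounds already hold for linear equations. The main tool is an extension of cyclic monotonicity to operators that have no potential.

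## 1 Introduction

Convex minimization, convex-concave saddle point problems and monotone games share one formulation. Given a closed convex set $\mathcal X$ and a monotone operator $F$, find $x^*\in\mathcal X$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal X. \tag{1.1}$$

MP (Nemirovski, 2004) solves (1.1) at the rate $1/T$. Its universal versions (Bach and Levy, 2019; Babanezhad and Lacoste-Julien, 2020) aim at the best rate for the problem at hand without being told its parameters. They adapt to smoothness and noise. Their guarantee, however, remains $1/T$ even when $F$ is a gradient, where $1/T^2$ is possible (Nesterov, 1983). A fully universal method should also adapt to how much the operator rotates. This raises a more basic question: how much acceleration survives when there is no objective function?

For linear equations, polynomial approximation on a region of the complex plane gives the answer. That argument does not apply to nonlinear operators, whose Jacobians vary and do not commute. We show that the answer is nevertheless essentially the same. Write

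$$p(\theta)=2-\frac{2\theta}{\pi}\in[1,2].$$

Our contributions are the following.

- We prove a cyclic inequality for operators whose Jacobians have numerical range in a sector of half-angle $\theta$ (Thm. 3.1). It takes the place of function values in the analysis.
- We equip MP with a memory of fractional order. This gives the rate $T^{-p(\theta)}$ for such operators, with no logarithmic loss (Thm. 4.2).
- For a convex region $\Omega$ with $\mu=\min_\Omega\operatorname{Re}\lambda>0$, $L=\max_\Omega|\lambda|$ and $\kappa=L/\mu$, we define
$$\mathcal K(\Omega)=\exp\int_\mu^L\frac{d\rho}{\rho\,p(\theta_\Omega(\rho))},\qquad \theta_\Omega(\rho)=\max_{\lambda\in\Omega}|\arg(\lambda+\rho)|. \tag{1.2}$$
One parameter-free algorithm reaches relative accuracy $\varepsilon$ in $\mathcal K(\Omega)\kappa^{o(1)}\log(1/\varepsilon)$ calls, for every $\Omega$ containing the numerical ranges (Thm. 5.1).
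- Every deterministic algorithm needs at least a constant times $\mathcal K(\Omega)\log(1/\varepsilon)$ calls, even if it knows $\Omega$ (Thm. 6.1).

Evaluating (1.2) gives the following examples.

| $\Omega$ | order of $\mathcal K(\Omega)$ |
|---|---|
| the segment $[\mu,L]$ | $\sqrt\kappa$ |
| $\Omega_0=\{\operatorname{Re}\lambda\ge\mu,\ \lvert\lambda\rvert\le L\}$ | $\kappa$ |
| $\Omega_0\cap\{\lvert\arg\lambda\rvert\le\theta\}$ | $\kappa^{\pi/(2\pi-2\theta)}$ |
| $\Omega_0\cap\{\lvert\operatorname{Im}\lambda\rvert\le\beta\}$, with $\mu\le\beta\le L$ | $\sqrt{\beta L}/\mu$ |

**Related Work.** The closest work is that of Azizian et al. (2020), who classify games by a region containing the spectrum of the Jacobian and design momentum methods for that region. For nonlinear operators their accelerated guarantees are local. For linear systems, bounds in terms of the numerical range are classical (Eiermann, 1993; Beckermann, 2005). Methods tuned for linear problems can cycle on nonlinear ones, even when the region is a real segment (Lessard et al., 2016).

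Known global accelerated rates use additional structure. Chen et al. (2017) assume separate access to a gradient part and a monotone part of $F$. For saddle point problems, Wang and Li (2020) exploit weak coupling between the two blocks. When the blocks have equal constants, their bound corresponds to the last row of the table. It was recently shown to be tight up to logarithms (arXiv:2612.50851). We assume neither a splitting nor a block structure. To our knowledge, the optimal global rate was not known for nonlinear operators in any sector with $0<\theta<\pi/2$.

Several of our tools are borrowed. The frequency-domain analysis follows Zames and Falb (1968), and the continuation argument follows Megretski and Rantzer (1997). We use the fractional weights of Lubich (1986), the inexact steps of Solodov and Svaiter (1999), and recursive regularization in the spirit of Allen-Zhu (2018). The proof of Thm. 3.1 draws on harmonic extension (Caffarelli and Silvestre, 2007) and on the conformal maps used for Hall plates (Wick, 1954). The lower bound combines classical potential theory with a resisting oracle (Nemirovski, 1992). The new content is the cyclic inequality and the nonlinear upper bounds.

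## 2 Background

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The numerical range of a real $d\times d$ matrix $J$ is $\{u^*Ju:u\in\mathbb C^d,\ |u|=1\}$.

**Definition 2.1.** Let $\Omega\subset\mathbb C$ be closed, convex and symmetric about the real axis. The class $\mathcal F_\Omega$ consists of the Lipschitz maps $F:\mathbb R^d\to\mathbb R^d$ whose Jacobian has numerical range in $\Omega$ almost everywhere. We call $F$ *$\theta$-sectorial* if this holds for $\Omega=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$. We call $\Omega$ a *shape* if it is compact, $\mu>0$ and $\kappa\ge2$.

The classes $\mathcal F_\Omega$ are preserved by mollification. For a shape $\Omega$, every $F\in\mathcal F_\Omega$ is $\mu$-strongly monotone. It is also $2L$-Lipschitz, because the operator norm is at most twice the numerical radius.

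### 2.2 VI Framework

An algorithm knows $\mathcal X$, can project onto it, and learns about $F$ only through calls $x\mapsto F(x)$.

**Convex Optimization.** Gradients of smooth convex functions are $0$-sectorial.

**Saddle Point Problem.** Let $f$ be convex-concave and $C^2$ with bounded Hessian, and let $F=(\nabla_xf,-\nabla_yf)$. Then $F$ is $\theta$-sectorial if, at every point and for all $u,v$,

$$\langle u,\nabla^2_{xy}f\,v\rangle^2\le\tan^2\theta\;\langle u,\nabla^2_{xx}f\,u\rangle\,\langle v,-\nabla^2_{yy}f\,v\rangle .$$

For $\theta=\pi/4$ the coupling can be as large as the diagonal blocks. Bounds based on block Lipschitz constants then give order $\kappa$ in the strongly monotone case, whereas we obtain $\kappa^{2/3}$.

**Multi-Player Game.** The $\pi/2$-sectorial operators are exactly the Lipschitz monotone ones. Thus every smooth monotone game is covered, and every strongly monotone one belongs to $\mathcal F_\Omega$ for some shape.

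### 2.3 MP and Gap Function

Let $N_{\mathcal X}$ be the normal cone and $A=F+N_{\mathcal X}$, so that (1.1) reads $0\in A(x^*)$. Our methods return pairs $(x,g)$ with $g\in A(x)$. Such a pair certifies

$$\operatorname{Gap}(x):=\sup_{y\in\mathcal X}\langle F(y),x-y\rangle\le\sup_{y\in\mathcal X}\langle F(x),x-y\rangle\le|g|\operatorname{diam}\mathcal X .$$

If $F$ is $\mu$-strongly monotone, it also certifies $|x-x^*|\le|g|/\mu$.

A *$\sigma$-step of length $\eta$* for an operator $B$ at a point $v$ is a pair $(x,g)$ with

$$g\in B(x),\qquad|x+\eta g-v|\le\sigma\eta|g|. \tag{2.1}$$

We use Euclidean MP in its hybrid proximal form: take a step $(x_t,g_t)$ at $v_t$, and set $v_{t+1}=v_t-\eta g_t$.

## 3 A Cyclic Inequality for Sectorial Operators

Subdifferentials satisfy $\sum_t\langle g_t,x_t-x_{t-1}\rangle\ge0$ around every cycle, and no other maximal monotone operators do (Rockafellar, 1966). In Fourier variables, the difference $x_t-x_{t-1}$ is multiplication by $1-e^{-i\omega}$. We show that the inequality survives for sectorial operators if this multiplier is given a phase lag of at most $\theta$.

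**Theorem 3.1.** *For $0<\theta<\pi/2$ there is a continuous function $\xi$ on $[0,2\pi]$ with $\xi(2\pi-\omega)=-\xi(\omega)$ and*

$$\max\{0,\theta-\omega\}\le\xi(\omega)\le\theta\qquad(0\le\omega\le\pi) \tag{3.1}$$

*that has the following property. Let $M$ act on sequences by multiplying $e^{i\omega t}$ by $M(\omega)=(1-e^{-i\omega})e^{-i\xi(\omega)}$. If $F$ is $\theta$-sectorial, then every $N$-periodic sequence $(x_t,g_t)$ with $g_t\in F(x_t)+N_{\mathcal X}(x_t)$ satisfies*

$$\sum_{t=1}^N\langle g_t,(Mx)_t\rangle\ge0 .$$

The proof, in Appendix A, spans the cycle by a holomorphic curve and applies Stokes' theorem. The boundary of the curve is chosen so that only the values of $F$ at the points $x_t$ contribute.

## 4 MP with Fractional Memory

In this section we assume:

**(A1)** $F$ is $\theta$-sectorial for some $\theta\in(0,\pi/2]$.

**(A2)** $F$ is $L$-Lipschitz and (1.1) has a solution $x^*$.

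Put $p=p(\theta)$. MP gives all past operator values the same weight. We use instead the positive weights $q_j$ defined, for $\tau\in(0,1]$, by

$$Q(z)=\sum_{j\ge0}q_jz^j=\frac12\Big(1-\frac z{1+\tau}\Big)^{-1}+\frac12\Big(1-\frac z{1+\tau}\Big)^{-p}.$$

They grow like $j^{p-1}$ until $j$ is of order $1/\tau$. We have $q_0=1$, and their sum $H=Q(1)$ satisfies $\tau^{-p}/2\le H\le4\tau^{-p}$. Fix a smooth function $\varphi$ that vanishes outside $(0,3)$ and equals $1$ on $[1,2]$.

> **Algorithm 1: MP with fractional memory**
>
> **Input:** an operator $B$, a pair with $g^\circ\in B(x^\circ)$, a point $v$, and parameters $\eta,\tau,n,\sigma$.
>
> Set $h=v-x^\circ-\eta Hg^\circ$. For $t=0,\dots,2n-1$:
>
> 1. Set $v_t=x^\circ+\varphi(t/n)\,h-\eta\sum_{j=1}^tq_jg_{t-j}$.
> 2. Let $(x_t,g_t)$ be a $\sigma$-step of length $\eta$ for $B-g^\circ$ at $v_t$.
>
> **Output:** $x'=\frac1n\sum_{t=n}^{2n-1}x_t$.

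The algorithm uses order $1/\tau$ steps of length $\eta$ to approximate one proximal step of length of order $\eta/\tau^p$.

**Theorem 4.1.** *Assume (A1) with $\theta<\pi/2$, let $B=F+N_{\mathcal X}$, and put $a=\min\{\theta,\pi/2-\theta\}$. There are $m\in[1,a^{-C}]$ and $\sigma\in[a^C,1/2]$, depending only on $\theta$, such that for all $\eta>0$ and $\tau\in(0,1]$, Algorithm 1 with $n=\lceil m/\tau\rceil$ satisfies*

$$|x'-(I+\eta HB)^{-1}v|\le|h|/4000 .$$

The proof is in Appendix B. Applying Algorithm 1 recursively gives the accelerated rate.

**Theorem 4.2.** *Assume (A1–2). For every $T\ge2$, an algorithm that knows $\theta$ and $L$ and starts at $x_0$ finds, in at most $T$ calls, a pair with $g\in A(x)$ and*

$$|g|\le\frac{C_\theta\,L\,|x_0-x^*|}{T^{\,2-2\theta/\pi}},$$

*where $C_\theta$ depends only on $\theta$. If $F$ is also $\mu$-strongly monotone with $\mu$ known, and $\varepsilon\le1/2$, then $C_\theta(L/\mu)^{1/p}\log(1/\varepsilon)$ calls suffice for $|x-x^*|\le\varepsilon|x_0-x^*|$.*

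The proof is in Appendix C. At $\theta=\pi/2$ this is the known $1/T$ residual rate (Yoon and Ryu, 2021; Kovalev and Gasnikov, 2022). Every smaller angle gives a strictly better exponent.

## 5 A Universal Method for All Shapes

We now assume only:

**(B1)** $F\in\mathcal F_\Omega$ for some shape $\Omega$, which is unknown to the algorithm.

The regularized operator $F+\rho I$ is $\theta_\Omega(\rho)$-sectorial, and this angle decreases as $\rho$ grows. We solve the problem at one level of regularization by running Algorithm 1 with steps computed at a higher level. Multiplying the costs of the levels produces the integral in (1.2).

**Theorem 5.1.** *There is a deterministic algorithm, whose only inputs are $\mathcal X$, $x_0$ and the oracle, with the following property. Under (B1), for every $\varepsilon\in(0,1/2]$, its current answer satisfies $|x-x^*|\le\varepsilon|x_0-x^*|$ as soon as the number of calls exceeds*

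$$\mathcal K(\Omega)\,\exp\!\Big(C\sqrt{\log\kappa\,\log\log(8\kappa)}\Big)\log\frac1\varepsilon .$$

The proof is in Appendix D. Since $\sqrt\kappa\le\mathcal K(\Omega)\le\kappa$, the bound equals $\mathcal K(\Omega)^{1+o(1)}\log(1/\varepsilon)$ as $\kappa\to\infty$, uniformly over shapes.

## 6 Lower Bounds

**Theorem 6.1.** *Fix a shape $\Omega$ and $T\ge1$. There is a dimension $d$ for which the following holds, with $x_0=0$ and with $\mathcal X$ equal to $\mathbb R^d$ or to its unit ball. For every deterministic algorithm making $T$ calls, there is an affine $F\in\mathcal F_\Omega$ with normal Jacobian and a zero $x^*$ of norm one such that the output satisfies*

$$|x-x^*|\ge\exp\big(-CT/\mathcal K(\Omega)\big).$$

**Corollary 6.2.** *In sufficiently high dimension, under (A1–2) on the unit ball, the worst-case residual $|g|$ and gap of every deterministic algorithm after $T$ calls are at least $cL/T^{p}$. If $F$ is $\mu$-strongly monotone with $L\ge2\mu$, relative accuracy $\varepsilon$ requires at least $c(L/\mu)^{1/p}\log(1/\varepsilon)$ calls in the worst case.*

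Both proofs are in Appendix E. Thus Thm. 4.2 is optimal up to a factor depending only on $\theta$, and Thm. 5.1 is optimal up to the factor $\kappa^{o(1)}$.

## 7 Conclusion

Acceleration does not require a potential. For every shape, nonlinear constrained VIs have the same deterministic oracle complexity as linear equations, up to a subpolynomial factor, and the shape need not be known. We have not removed this factor for general shapes. Our constants are large, and the universal method runs many candidates in parallel, so it is not meant as a practical solver. Stochastic oracles and non-Euclidean Bregman divergences are left open.

## References

- L. Ahlfors. Untersuchungen zur Theorie der konformen Abbildung und der ganzen Funktionen. *Acta Soc. Sci. Fenn.*, 1930.
- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
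- R. Babanezhad, S. Lacoste-Julien. Geometry-aware universal mirror-prox. arXiv, 2020.
- F. Bach, K. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. *COLT*, 2019.
- H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
- B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math.*, 2005.
- L. Caffarelli, L. Silvestre. An extension problem related to the fractional Laplacian. *Comm. PDE*, 2007.
- Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.
- M. Eiermann. Fields of values and iterative methods. *Linear Algebra Appl.*, 1993.
- D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. arXiv:2205.05653, 2022.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
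- C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 1986.
- A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 1997.
- A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 1983.
- *Optimal oracle complexity of saddle-point problems with nonlinear coupling.* arXiv:2612.50851.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
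- M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
- Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.
- R. Wick. Solution of the field problem of the germanium gyrator. *J. Appl. Phys.*, 1954.
- T. Yoon, E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

## Appendix A. Proof of the Cyclic Inequality

**The phase.** Put $\gamma=\theta/\pi$. For $0<s<1/2$ and $0\le\omega\le2\pi$, define

$$w(s)=(2\sin\pi s)^{-\gamma}(2\cos\pi s)^{\gamma-1},\qquad \mathcal I(\omega)=\int_0^{1/2}w(s)e^{i(\omega-\pi)s}ds,$$

$$\xi(\omega)=\pi-\omega+2\arg\mathcal I(\omega).$$

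The weight $w$ is integrable, $\operatorname{Re}\mathcal I>0$, and $\mathcal I(2\pi-\omega)=\overline{\mathcal I(\omega)}$. Hence $\xi$ is continuous, has the stated symmetry, and vanishes at $\pi$.

The formula $\int_0^{\pi/2}\tan^b\phi\,d\phi=\pi/(2\cos(\pi b/2))$, valid for $|b|<1$, gives

$$\mathcal I(0)=\frac1{4\cos(\theta/2)}-\frac i{4\sin(\theta/2)} .$$

So $\arg\mathcal I(0)=-(\pi-\theta)/2$ and $\xi(0)=\theta$. Moreover,

$$(\arg\mathcal I)'(\omega)=\frac{\iint s\,w(s)w(s')\cos((\omega-\pi)(s-s'))\,ds\,ds'}{\iint w(s)w(s')\cos((\omega-\pi)(s-s'))\,ds\,ds'}\in[0,\tfrac12],$$

because the cosines are nonnegative. Thus $-1\le\xi'\le0$, which proves (3.1).

**The curve.** On the upper half-plane, with principal branches, let

$$\Pi(\zeta)=(1-e^{2\pi i\zeta})^{-\gamma}(1+e^{2\pi i\zeta})^{\gamma-1}.$$

This function has period one. Its boundary values are $\Pi(\pm s)=w(s)e^{\pm i(\theta/2-\pi s)}$ for $0<s<1/2$. For real $s$ and $y>0$ we have $|\Pi(s+iy)|\le2|\Pi(s)|$, since $|1-re^{i\phi}|\ge|1-e^{i\phi}|/2$ for $0\le r\le1$.

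Write $x_t=\sum_\omega\hat x_\omega e^{i\omega t}$, where $\omega$ runs over $2\pi j/N$ with $0\le j<N$. For $\omega\ne0$ put $c_\omega=(e^{i\omega}-1)\hat x_\omega/\mathcal I(\omega)$, so that $c_{2\pi-\omega}=\overline{c_\omega}$. Define

$$\Phi(\zeta)=\Phi_0+\sum_{\omega\ne0}c_\omega\int_{i\infty}^{\zeta}e^{i\omega\zeta'}\Pi(\zeta')\,d\zeta'\in\mathbb C^d .$$

The map $\Phi$ is holomorphic, $N$-periodic and continuous up to the real axis. Its derivative decays exponentially at $i\infty$. Since $0<\theta<\pi$, there are unique $\mathbb R^d$-valued maps $P,R$ with

$$\Phi=e^{i\theta/2}P+e^{-i\theta/2}R .$$

Choose $\Phi_0$ so that $P(0)=x_0$. For an integer $t$ and $0<s<1/2$,

$$\Phi'(t\pm s)=e^{\pm i\theta/2}\,w(s)\sum_{\omega\ne0}c_\omega e^{i\omega t}e^{\pm i(\omega-\pi)s}.$$

The sum is real, as one sees by pairing $\omega$ with $2\pi-\omega$. This has two consequences.

- On $[t,t+\frac12]$, $R$ is constant and $P$ changes by $\sum c_\omega\mathcal I(\omega)e^{i\omega t}=x_{t+1}-x_t$.
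- On $[t-\frac12,t]$, $P$ is constant and $R$ changes by $\sum c_\omega\overline{\mathcal I(\omega)}e^{i\omega t}=-(Mx)_t$.

The last equality uses $(e^{i\omega}-1)\overline{\mathcal I}/\mathcal I=-M(\omega)$. It follows that $P=x_t$ on $[t-\frac12,t]$, and therefore

$$\int_0^N\langle F(P),\partial_sR\rangle\,ds=-\sum_{t=1}^N\langle F(x_t),(Mx)_t\rangle. \tag{A.1}$$

**The sign.** By mollification we may assume that $F$ is smooth. Write $\zeta=s+iy$, let $J$ be the Jacobian of $F$ at $P(\zeta)$, and put $U=P_s+iP_y$ and $V=R_s+iR_y$. The Cauchy–Riemann equation $\Phi_y=i\Phi_s$ says that $V=-e^{i\theta}U$. Hence

$$\begin{aligned}\partial_s\langle F(P),R_y\rangle-\partial_y\langle F(P),R_s\rangle&=\langle JP_s,R_y\rangle-\langle JP_y,R_s\rangle\\&=-\operatorname{Im}(V^*JU)=\operatorname{Im}\big(e^{-i\theta}U^*JU\big)\le0,\end{aligned}$$

where the inequality is the sector condition.

Integrating over one period in $s$ shows that $y\mapsto\int_0^N\langle F(P),R_s\rangle ds$ is nondecreasing. It tends to $0$ as $y\to\infty$, so it is nonpositive. Letting $y\to0$, by dominated convergence, shows that (A.1) is nonpositive. This proves the theorem for $g_t=F(x_t)$.

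**Constraints.** Let $\nu_t\in N_{\mathcal X}(x_t)$ be $N$-periodic. For $j>0$, the map $j(I-\operatorname{proj}_{\mathcal X})$ is the Lipschitz gradient of a convex function, so it is $\theta$-sectorial. It sends $x_t+\nu_t/j$ to $\nu_t$. Apply the case just proved and let $j\to\infty$ to get $\sum_t\langle\nu_t,(Mx)_t\rangle\ge0$. Adding the two inequalities completes the proof. ∎

For sequences indexed by $\mathbb Z$, we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\ell^2$ norm and inner product. We put $\hat x(\omega)=\sum_tx_te^{-i\omega t}$, and integrals over $\omega$ are taken against $d\omega/2\pi$.

**Corollary A.1.** *In the setting of Thm. 3.1, suppose $0\in A(0)$. If $x,g\in\ell^2$ and $g_t\in A(x_t)$ for all $t$, then $\langle g,(M+s)x\rangle\ge0$ for every $s\ge0$.*

*Proof.* Monotonicity gives $\langle g,x\rangle\ge0$. For finitely supported sequences, periodize with a large period $N$. The sum in Thm. 3.1 is then a Riemann sum for $\int M\hat g^*\hat x=\langle g,Mx\rangle$, which is therefore nonnegative. In general, replace $(x_t,g_t)$ by $(0,0)$ for large $|t|$ and pass to the limit, using that $M$ is bounded. ∎

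## Appendix B. Convergence of MP with Fractional Memory

Replace $B$ by $\eta(B(x^\circ+\cdot)-g^\circ)$, $x_t$ by $x_t-x^\circ$, and $g_t$ by $\eta g_t$. The new $B$ is again a $\theta$-sectorial operator plus a normal cone, and $0\in B(0)$. All sequences vanish for $t<0$.

Put $f_t=\varphi(t/n)h$, and let $Q$ also denote convolution with $(q_j)$, whose multiplier is $Q(e^{-i\omega})$. During the run,

$$x=f-Qg-e,\qquad g_t\in B(x_t),\qquad|e_t|\le\sigma|g_t|. \tag{B.1}$$

The point to be approximated is now $(I+HB)^{-1}h$. Put

$$s=\frac1n,\qquad r=|1-e^{-i\omega}|,\qquad W=\frac{(r+s)\,\tau}{(r+\tau)^{p+1}},\qquad\|g\|_W^2=\int W|\hat g|^2 .$$

**Lemma B.1.** *We have $\operatorname{Re}M\ge0$. There is an absolute constant $c_0\in(0,1/2]$ such that, if $s\le c_0a\tau$, then*

$$\operatorname{Re}[(M+s)Q]\ge c_0a\,(W+s/\tau)\quad\text{for all }\omega .$$

*Proof.* By symmetry and continuity, take $0<\omega\le\pi$. Let $u=(1-e^{-i\omega}+\tau)/(1+\tau)$ and $\beta=\arg u$, so that $Q=(u^{-1}+u^{-p})/2$. Then

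$$\frac{r+\tau}3\le|u|\le r+\tau,\qquad0\le\beta\le\frac{\pi-\omega}2,\qquad\frac\pi2-\beta\ge\cos\beta\ge\frac\tau{r+\tau}.$$

We have $M=re^{i\chi}$ with $\chi=(\pi-\omega)/2-\xi$. By (3.1),

$$\beta-\theta\le\chi\le\frac\pi2-\frac\theta2 .$$

In particular $\operatorname{Re}M\ge0$. The arguments $\chi-\beta$ of $Mu^{-1}$ and $\chi-p\beta$ of $Mu^{-p}$ are both at most $\pi/2-\theta/2$. Since $\theta+(p-1)\pi/2=\pi/2$, they satisfy

$$\chi-\beta\ge-\theta,\qquad\chi-p\beta\ge-\frac\pi2+(p-1)\Big(\frac\pi2-\beta\Big).$$

Put $Z=\tau(r+\tau)^{-p-1}+(r+\tau)^{-1}$. As $p-1\ge2a/\pi$, these bounds give $\operatorname{Re}(MQ)\ge c\,a\,rZ$.

If $r\le\tau/2$, then $\beta\le\pi/6$, and so $\operatorname{Re}Q\ge Z/4$. If $r>\tau/2$, then $r\ge s$ and

$$s\operatorname{Re}Q\ge-\tfrac s2|u|^{-p}\ge-14\,(s/\tau)\,rZ .$$

For small enough $c_0$, both cases give $\operatorname{Re}[(M+s)Q]\ge c_0a(r+s)Z$. Finally, $(r+s)/(r+\tau)\ge s/\tau$. ∎

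Take $m\ge1/(c_0a)$, to be fixed below, and $\sigma=c_0a/(12m)$. Then $1/(2m)\le s/\tau\le1/m$.

Suppose that $\ell^2$ sequences satisfy (B.1) for all $t$, with any input $f$. Substitute (B.1) into Cor. A.1, and use Lemma B.1 and $|M+s|\le3$. This gives

$$c_0a\Big(\|g\|_W^2+\frac{\|g\|^2}{4m}\Big)\le\langle g,(M+s)f\rangle. \tag{B.2}$$

To apply this to the algorithm, we continue its run for $t\ge2n$ with exact steps, that is, with $e_t=0$. The continuation is used only in the analysis.

**Lemma B.2.** *The continued run belongs to $\ell^2$.*

*Proof.* Choose matrices $E_t$ of norm at most $\sigma$ with $e_t=E_tg_t$, and let $E$ be the block-diagonal operator they form. The map $Y=I-(I+B)^{-1}$ is nonexpansive and vanishes at $0$. The inclusion $g_t\in B(x_t)$ is equivalent to $g_t=Y(x_t+g_t)$.

Define $\Gamma_\lambda=\lambda(Q-I)$ for $\lambda\in[0,1]$ and $\Gamma_\lambda=Q-I+(\lambda-1)E$ for $\lambda\in[1,2]$. For an arbitrary input $f$ supported on $t\ge0$, consider the system

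$$g_t=Y\big(f_t-(\Gamma_\lambda g)_t\big),\qquad t\ge0. \tag{B.3}$$

Since $q_0=1$ and $\sigma<1$, the right side is a contraction in $g_t$ and otherwise involves only $f_t$ and the past. So (B.3) has a unique solution, and it depends causally on $f$. Our run is the solution for $\lambda=2$.

There is a finite $D$, independent of $\lambda$, such that $\|g\|\le D\|f\|$ whenever both $f$ and $g$ lie in $\ell^2$. For $\lambda\ge1$ this follows from (B.2). For $\lambda\le1$, apply Cor. A.1 to $x=f-(1-\lambda+\lambda Q)g$ and use

$$\operatorname{Re}[(M+s)(1-\lambda+\lambda Q)]\ge\min\{s,\ c_0as/\tau\}>0 .$$

Call $\lambda$ *stable* if every $\ell^2$ input has an $\ell^2$ solution. Clearly $0$ is stable. Suppose $\lambda$ is stable and $\|\Gamma_{\lambda'}-\Gamma_\lambda\|\le1/(2D)$. The solution $g$ for $\lambda'$ solves the system for $\lambda$ with input $f-(\Gamma_{\lambda'}-\Gamma_\lambda)g$. Truncating this input at time $j$ and using causality gives

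$$\|g_{\le j}\|\le D\|f\|+\tfrac12\|g_{\le j}\|\qquad\text{for every }j .$$

So $\lambda'$ is stable. Finitely many such moves reach $\lambda=2$. ∎

**Proof of Thm. 4.1.** Here $\lesssim$ hides a factor $a^{-C}$ that does not depend on $m$ or $\tau$. Since $r^j|\hat f|$ is the modulus of the transform of the $j$-th difference of $f$, smoothness of $\varphi$ gives

$$\int r^{2j}|\hat f|^2\lesssim s^{2j-1}|h|^2\qquad(j=0,1,2). \tag{B.4}$$

Using $s\le\tau$ and $p\le2$,

$$\frac{|M+s|^2}W\le\tau^p(r+s)(1+r/\tau)^{p+1}\le8\tau^p\Big(s+\frac{r^4}{s^3}\Big).$$

By Cauchy–Schwarz, the right side of (B.2) is therefore $\lesssim\tau^{p/2}|h|\,\|g\|_W$. Hence

$$\|g\|_W^2+\sigma\|g\|^2\lesssim\tau^p|h|^2. \tag{B.5}$$

We compare $x_t$ with the moving point $\bar x_t=(I+HB)^{-1}f_t$. Put $k_t=f_t-\bar x_t\in HB(\bar x_t)$. The map $f_t\mapsto k_t$ is nonexpansive and fixes $0$, so $k$ satisfies (B.4) for $j=0,1$.

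Let $y=x-\bar x=k-Qg-e$. Monotonicity gives $\langle Hg-k,y\rangle\ge0$, and we have $Hg-k=(H-Q)g-e-y$. Consequently,

$$\|y\|^2\le2\langle(H-Q)g,\ k-Qg-e\rangle+\|e\|^2. \tag{B.6}$$

The $q_j$ are positive and $\sum_jjq_j\le2H/\tau$. Thus

$$|H-Q|\le2H\min\{1,r/\tau\}\lesssim\tau^{-p}\frac r{r+\tau}.$$

Also $|Q|\lesssim(r+\tau)^{-p}$. We now bound the terms of (B.6) using (B.5).

1. We have $|H-Q|^2/W\lesssim\tau^{-p-2}r(1+r/\tau)^{p-1}\lesssim\tau^{-p-2}(s+r^2/s)$. By Cauchy–Schwarz and (B.4), $|\langle(H-Q)g,k\rangle|\lesssim|h|^2/\tau$.
2. We have $|H-Q||Q|\lesssim\tau^{-p-1}W$. So $|\langle(H-Q)g,Qg\rangle|\lesssim|h|^2/\tau$.
3. The terms containing $e$ are at most $(4H+1)\sigma\|g\|^2\lesssim|h|^2$.

Hence $\|y\|^2\lesssim|h|^2/\tau$. For $n\le t<2n$ we have $\bar x_t=(I+HB)^{-1}h$. By convexity, the squared error of the output is at most $\|y\|^2/n\lesssim|h|^2/m$. Taking $m=a^{-C}$ with $C$ large enough completes the proof. ∎

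## Appendix C. Convergence for Sectorial Operators

Let $F$ be monotone. For $\rho\ge0$ and $\Lambda>0$, consider the following task.

> **Task $\mathsf T(\rho,\Lambda)$.** Given a point $v$ and an operator $B=A+\rho'I-b$ with $\rho'\ge\rho$ and $b\in\mathbb R^d$, return a pair with $g\in B(x)$ such that $\Lambda|g|\le|v-z|$ for every zero $z$ of $B$.

A procedure for $\mathsf T(\rho,\Lambda)$ also solves the task for larger $\rho$ and for smaller $\Lambda$.

**Lemma C.1.** *If $F$ is $\ell$-Lipschitz, two calls solve $\mathsf T(0,1/(6\ell))$.*

*Proof.* Put

$$x=\operatorname{proj}_{\mathcal X}\frac{\ell v-F(v)+b}{\ell+\rho'},\qquad g=F(x)-F(v)+\ell(v-x).$$

The optimality condition of the projection gives $g\in B(x)$. The map $v\mapsto x$ is $2$-Lipschitz and fixes $z$. Hence $|g|\le2\ell|v-x|\le6\ell|v-z|$. ∎

**Lemma C.2.** *For $\theta\in(0,\pi/2]$ there is $K_\theta\ge1$, with $K_\theta\le a^{-C}$ if $\theta<\pi/2$, that has the following property. Suppose $F+\rho I$ is $\theta$-sectorial and $\mathsf T(1/\eta,K_\theta\eta)$ can be solved in $N$ calls. Then, for every $\Lambda\ge\eta$, the task $\mathsf T(\rho,\Lambda)$ can be solved in $K_\theta(\Lambda/\eta)^{1/p(\theta)}N$ calls.*

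*Proof.* Take $m,\sigma$ from Thm. 4.1, or $m=1$ and $\sigma=1/2$ if $\theta=\pi/2$. We require $K_\theta\ge2+1/\sigma$. Every operator allowed in $\mathsf T(\rho,\cdot)$ is a $\theta$-sectorial operator plus a normal cone.

*A step costs $N$ calls.* To take a step for such a $B$ at $v$, apply the given procedure to $B'=B+(\cdot-v)/\eta$ and $v$. Let $(x,g')$ be its output and $\bar x$ the zero of $B'$. Put $g=g'-(x-v)/\eta\in B(x)$, so that $x+\eta g-v=\eta g'$. Strong monotonicity gives $|x-\bar x|\le\eta|g'|$. Therefore

$$K_\theta\eta|g'|\le|v-\bar x|\le\eta|g|+2\eta|g'| .$$

Thus $|g'|\le\sigma|g|$, which is (2.1).

*The recursion.* We solve $\mathsf T(\rho,\Lambda)$ for every $\Lambda>0$ by means of such steps. Let $z$ be a zero of $B$ and $R=|v-z|$.

If $\Lambda\le\eta/2$, one step at $v$ suffices. Indeed, monotonicity gives $\eta|g|\le|x+\eta g-z|\le R+\eta|g|/2$.

Otherwise put $B'=B+(\cdot-v)/(6\Lambda)$. Its zero $\bar x=(I+6\Lambda B)^{-1}v$ satisfies $|\bar x-v|\le R$. For $\theta<\pi/2$ we proceed in three stages.

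1. Solve $\mathsf T(\rho,\Lambda/16)$ for $B'$ and $v$. Call the output $(x^\circ,\tilde g)$, so that $|\tilde g|\le16R/\Lambda$. Put $g^\circ=\tilde g-(x^\circ-v)/(6\Lambda)\in B(x^\circ)$.
2. Choose $\tau\in(0,1]$ with $\eta H=6\Lambda$. This is possible because $H\le3$ at $\tau=1$. Run Algorithm 1 on $B$. Here $h=-6\Lambda\tilde g$, so $|h|\le96R$ and $|x'-\bar x|\le0.024R$.
3. Solve $\mathsf T(\rho,\Lambda/16)$ for $B'$ and $x'$. The output $(x,g')$ has $|g'|\le0.384R/\Lambda$. Return $x$ and $g=g'-(x-v)/(6\Lambda)$.

Since $|x-v|\le|x-\bar x|+R\le6\Lambda|g'|+R$, we get $|g|\le2|g'|+R/(6\Lambda)\le R/\Lambda$, as required.

For $\theta=\pi/2$, replace stages 1 and 2 by MP on $B'$ started at $v$. Expanding the square and using (2.1) with $\sigma=1/2$ gives

$$|v_{t+1}-\bar x|^2\le|v_t-\bar x|^2-\frac\eta{3\Lambda}|x_t-\bar x|^2 .$$

So the average $x'$ of $\lceil C\Lambda/\eta\rceil$ iterates again satisfies $|x'-\bar x|\le0.024R$.

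*The cost.* In both cases the number of steps obeys

$$S(\Lambda)\le2S(\Lambda/16)+Cm(\Lambda/\eta)^{1/p}\qquad(\Lambda>\eta/2),$$

and $S(\Lambda)=1$ otherwise. Since $2\cdot16^{-1/p}\le1/2$, induction gives $S(\Lambda)\le Cm(\Lambda/\eta)^{1/p}$ for $\Lambda>\eta/32$, with a larger $C$. ∎

**Proof of Thm. 4.2.** Combine the two lemmas with $\rho=0$ and $\eta=1/(6K_\theta L)$. They solve $\mathsf T(0,\Lambda)$ in $2K_\theta(\Lambda/\eta)^{1/p}$ calls. If $T\ge2K_\theta$, take $\Lambda=\eta(T/(2K_\theta))^p$. Otherwise use Lemma C.1 alone.

In the strongly monotone case, take $\Lambda=2/\mu$. Then $|x-x^*|\le|g|/\mu\le|v-x^*|/2$. Restarting $\lceil\log_2(1/\varepsilon)\rceil$ times gives the claim. ∎

## Appendix D. Convergence of the Universal Method

**Known shape.** Suppose first that we are given:

- numbers $\hat\mu\in(\mu/2,\mu]$ and $\hat L\in[L,2L)$, with ratio $\hat\kappa=\hat L/\hat\mu$;
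- an integer $k\ge2$, which defines the levels $\rho_l=\hat\mu\hat\kappa^{l/k}$ for $0\le l\le k$;
- for $0\le l<k$, the smallest positive multiple $\theta_l$ of $\pi/(2k)$ with $\theta_l\ge\theta_\Omega(\rho_l)$.

Then $\theta_l\le\pi/2$, and $F+\rho_lI$ is $\theta_l$-sectorial. Choose $K=k^C$ larger than $K_\theta$ for every multiple $\theta$ of $\pi/(2k)$ in $(0,\pi/2]$. We apply Lemma C.2 in three ways.

1. Take $\theta=\pi/2$ and $\eta=1/(12K\hat L)$, and use Lemma C.1 with $\ell=2\hat L$. This solves $\mathsf T(\rho_k,K/\rho_k)$ in $24K^3$ calls.
2. For $l=k-1,\dots,0$, take $\theta=\theta_l$ and $\eta=1/\rho_{l+1}$. This solves $\mathsf T(\rho_l,K/\rho_l)$ and multiplies the cost by at most $K^2\hat\kappa^{1/(kp(\theta_l))}$.
3. Take $\theta=\pi/2$ and $\eta=1/\hat\mu$. This solves $\mathsf T(0,2/\hat\mu)$ and multiplies the cost by at most $2K$.

The function $1/p(\theta)$ is increasing, takes values in $[\frac12,1]$, and is $\frac2\pi$-Lipschitz. The function $\theta_\Omega$ is nonincreasing. Comparing a monotone Riemann sum with its integral, and accounting for the rounding of the angles, gives

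$$\frac{\log\hat\kappa}k\sum_{l<k}\frac1{p(\theta_l)}\le\int_{\hat\mu}^{\hat L}\frac{d\rho}{\rho\,p(\theta_\Omega(\rho))}+\frac{3\log\hat\kappa}{2k}\le\log(4\mathcal K(\Omega))+\frac{3\log\hat\kappa}{2k}.$$

So $\mathsf T(0,2/\hat\mu)$ costs at most $N=\mathcal K(\Omega)k^{Ck}\kappa^{3/(2k)}$ calls. Restart this procedure on $A$, beginning at $x_0$. Each round halves the distance to $x^*$, and round $j$ returns a pair with

$$|g|\le\mu\,2^{-j}|x_0-x^*|. \tag{D.1}$$

**Unknown shape.** Two calls at distinct points $y,y'$ give

$$\lambda_0=\frac{\langle F(y)-F(y'),y-y'\rangle}{|y-y'|^2}\in[\mu,L].$$

A *candidate* consists of integers $i,i'\ge0$ and $k\ge2$, together with a list of $k$ multiples of $\pi/(2k)$ in $(0,\pi/2]$. It runs the restarted procedure above with these angles, $\hat\mu=2^{-i}\lambda_0$ and $\hat L=2^{i'}\lambda_0$.

Every candidate is well defined, because all loop lengths are fixed by its parameters. Even with wrong parameters, each pair it returns satisfies $g\in A(x)$. The reason is that the inclusions in Appendix C use neither the Lipschitz bound nor the sector condition.

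Give a candidate the weight $\alpha=(i+2)^{-2}(i'+2)^{-2}(2k)^{-k}$. The weights sum to at most one. Assign the time $t/\alpha$ to its $t$-th call, and execute all calls in order of time. At most $T$ calls have time at most $T$. So after $T$ calls, every candidate has made at least $\lfloor\alpha T\rfloor$ of them.

The current answer is the point of the returned pair with the smallest $|g|$, or $x_0$ if no pair has been returned. Take

$$k=\max\Big\{2,\Big\lceil\sqrt{\log\kappa/\log\log(8\kappa)}\Big\rceil\Big\}.$$

Some candidate with this $k$ and with $i,i'\le1+\log_2\kappa$ has correct parameters. For that candidate,

$$N/\alpha\le\mathcal K(\Omega)\exp\!\Big(C\sqrt{\log\kappa\,\log\log(8\kappa)}\Big).$$

Once it completes $\lceil\log_2(1/\varepsilon)\rceil$ rounds, (D.1) and $|x-x^*|\le|g|/\mu$ show that the current answer has the required accuracy. This proves Thm. 5.1. ∎

## Appendix E. Proof of the Lower Bounds

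Let $\Psi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disc, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Let $G=\log|\Psi|$ be the Green function.

**Lemma E.1.** *For every shape, $G(0)\le C/\mathcal K(\Omega)$.*

*Proof.* Symmetry and convexity give $\mu\in\Omega$. Put $r_1=\max_\Omega|\lambda-\mu|$, so that $\mu\le L/2\le r_1\le L$. For $0<r\le r_1$, let $\vartheta(r)$ be the largest argument of $\lambda-\mu$ over the points $\lambda\in\Omega$ with $|\lambda-\mu|=r$. By convexity, $\vartheta$ is nonincreasing.

The function $\frac12\log(-\Psi-\Psi^{-1}-2)$ maps $\mathbb C\setminus(\Omega\cup[\mu,\infty))$ conformally onto the strip $|\operatorname{Im}|<\pi/2$. It sends the ray $(-\infty,\mu)$ onto the real axis and equals $\log(2\sinh(G/2))$ there. In the coordinate $\log(\lambda-\mu)$ this ray is a horizontal line, and the vertical cross-cut through it at abscissa $\log r$ has length $2\pi-2\vartheta(r)$.

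The set $\Omega$ contains a segment of length $r_1$ with endpoint $\mu$. By Lemma F.2, $\cosh G(\mu-r_1)\le3$. Lemma F.3, applied between $r=\mu$ and $r=r_1$, now yields

$$G(0)\le C\exp\Big(-\int_\mu^{r_1}\frac{dr}{r\,p(\vartheta(r))}\Big). \tag{E.1}$$

If the integral in Lemma F.3 is at most $2$, then (E.1) follows instead from $G(0)\le G(\mu-r_1)$.

It remains to compare $\vartheta$ with $\theta_\Omega$. For $\rho\le r_1$, put $\bar\vartheta(\rho)=\rho^{-1}\int_0^\rho\vartheta\ge\vartheta(\rho)$. Take $\lambda=\mu+re^{i\phi}\in\Omega$ with $\phi\ge0$. If $r\ge\rho$, then $\arg(\lambda+\rho)\le\phi\le\vartheta(\rho)$. If $r<\rho$, then $\arg(\lambda+\rho)\le r\phi/\rho\le\bar\vartheta(\rho)$. Hence $\theta_\Omega\le\bar\vartheta$. Moreover,

$$\int_\mu^{r_1}(\bar\vartheta-\vartheta)\frac{d\rho}\rho=\bar\vartheta(\mu)-\bar\vartheta(r_1)\le\frac\pi2 .$$

Since $1/p$ is $\frac2\pi$-Lipschitz and $L\le2r_1$, the quantity $\log\mathcal K(\Omega)$ exceeds the integral in (E.1) by at most $1+\log2$. ∎

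**Proof of Thm. 6.1.** Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $T$ with $P(0)=1$. By Lemma F.2, $\max_\Omega|P|^2\ge e^{-2TG(0)}$ for all $P\in\mathcal P$. The minimax theorem gives a probability measure $\nu$ on $\Omega$ with

$$\int|P|^2d\nu\ge e^{-2TG(0)}\qquad\text{for all }P\in\mathcal P .$$

Only finitely many moments of $\nu$ are involved. By Carathéodory's theorem we may take $\nu=\sum_j\nu_j\delta_{\lambda_j}$ with finite support.

Let $J$ be the real block-diagonal matrix whose $j$-th block is multiplication by $\lambda_j$ on $\mathbb C=\mathbb R^2$, and let $d_0$ be its size. It is normal and invertible, and its numerical range lies in $\Omega$. Let $z$ be the unit vector with blocks $(\sqrt{\nu_j},0)$, so that $|P(J)z|^2=\int|P|^2d\nu$. With $V_t=\operatorname{span}\{Jz,\dots,J^tz\}$, we obtain

$$\operatorname{dist}(z,V_T)\ge e^{-TG(0)}. \tag{E.2}$$

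We have $\dim V_t=t$ for $t\le T$, since otherwise $V_T$ would be $J$-invariant and would contain $z$. Choose orthonormal coordinates in which $V_t$ is spanned by the first $t$ basis vectors.

Let $d=d_0+T+1$. For a $d\times d_0$ matrix $U$ with orthonormal columns $u_j$, define

$$F(x)=U\big[J(U^\top x-z)-\mu U^\top x\big]+\mu x .$$

Its zero is $Uz$. Its Jacobian is orthogonally similar to $J\oplus\mu I$, so $F\in\mathcal F_\Omega$.

Let $y_1,\dots,y_T$ be the queries and $y_{T+1}$ the output. After seeing $y_t$, choose $u_t$ orthogonal to the earlier columns and to $y_1,\dots,y_t$. Choose the remaining columns orthogonal to all the $y_t$. Then $U^\top y_t\in V_{t-1}$, so $F(y_t)$ depends only on $u_1,\dots,u_t$. The construction is therefore consistent.

Finally, $|y_{T+1}-Uz|\ge|U^\top y_{T+1}-z|$ and $U^\top y_{T+1}\in V_T$. Apply (E.2) and Lemma E.1. ∎

**Proof of Cor. 6.2.** For $0<\mu\le L/2$, use

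$$\Omega=\mu+\{re^{i\phi}:0\le r\le L/2,\ |\phi|\le\theta\}.$$

The operator constructed above is $\theta$-sectorial and $\mu$-strongly monotone. It is $L$-Lipschitz because its Jacobian is normal. Here $\vartheta\equiv\theta$, so (E.1) gives $G(0)\le C(\mu/L)^{1/p}$. Together with (E.2), this proves the second claim.

For the first claim, take $\mu=L/(2T^p)$, which gives $|x-x^*|\ge c$. Every $g\in A(x)$ then has $|g|\ge c\mu$. Testing the gap at $y=(x+x^*)/2$ gives $\operatorname{Gap}(x)\ge\mu|x-x^*|^2/4$. ∎

## Appendix F. Auxiliary Lemmas

The following classical results were used above.

**Lemma F.1** (see Bauschke and Combettes, 2011). *If $F:\mathbb R^d\to\mathbb R^d$ is continuous and monotone and $\mathcal X$ is nonempty, closed and convex, then $B=F+N_{\mathcal X}$ is maximal monotone. For $\eta>0$, the maps $(I+\eta B)^{-1}$ and $I-(I+\eta B)^{-1}$ are everywhere defined, single-valued and nonexpansive.*

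**Lemma F.2** (Bernstein–Walsh; see Ransford, 1995). *Let $\Omega\subset\mathbb C$ be compact and convex with more than one point, and let $G$ be its Green function with pole at infinity. A polynomial $P$ of degree at most $T$ satisfies $|P(\lambda)|\le e^{TG(\lambda)}\max_\Omega|P|$ for $\lambda\notin\Omega$. Enlarging $\Omega$ does not increase $G$. For a segment with endpoints $\lambda_1,\lambda_2$,*

$$\cosh G(\lambda)=\frac{|\lambda-\lambda_1|+|\lambda-\lambda_2|}{|\lambda_1-\lambda_2|}.$$

**Lemma F.3** (a case of the distortion theorem of Ahlfors, 1930). *Let $\psi$ map a simply connected plane domain $S$ conformally onto the strip $|\operatorname{Im}|<\pi/2$. Suppose $S$ contains a horizontal line that $\psi$ maps increasingly onto the real axis. For $u_1\le u\le u_2$, let $\Theta(u)<\infty$ be the length of the component of $S\cap\{\operatorname{Re}=u\}$ that meets this line. If $\int_{u_1}^{u_2}du/\Theta(u)>2$, then the increase of $\psi$ along the line from abscissa $u_1$ to abscissa $u_2$ is at least*

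$$\pi\int_{u_1}^{u_2}\frac{du}{\Theta(u)}-4\pi .$$
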